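# A moment characterization of rough log-normal stochastic volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the raw moments of integrated variance, at all orders and horizons, determine a log-normal stochastic volatility model among stationary variance processes. The moment indeterminacy of the log-normal distribution suggests that they never do. We show that the answer depends on the spectral density of log-variance at the origin. If it vanishes there, the model is the unique maximizer of expected log-variance among stationary processes with its raw moments. If it vanishes to an order greater than one, the raw moments alone determine the model. For the fractional Ornstein–Uhlenbeck specification, the raw moments and the mean of log-variance characterize the law if and only if the Hurst index is below one-half.

## 1 Introduction

The method of moments has a long history in the estimation of stochastic volatility (SV) models. Their likelihood is rarely tractable, whereas their moments often are (e.g., Melino and Turnbull, 1990; Andersen and Sørensen, 1996). Since Bollerslev and Zhou (2002), it has been common to place the moment conditions on integrated variance.

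Bolko, Christensen, Pakkanen, and Veliyev (2023) take this route for a model in which log-variance is a stationary Gaussian process. Their leading case is the fractional SV (fSV) model, which has long memory when the Hurst index $H$ exceeds one-half (Comte and Renault, 1998) and is rough when $H$ is below one-half (Gatheral, Jaisson, and Rosenbaum, 2018). They observe that raw moments are the tractable features of integrated variance, propose a formula for every order, and assess the model through overidentifying restrictions.

In this paper, we ask how much such restrictions can establish. If a stationary variance process satisfies every raw moment condition of the model, must it be the model?

The literature points toward a negative answer. The log-normal distribution is a classical example of a law that is not determined by its moments (Stieltjes, 1894; Heyde, 1963). The same holds in the multivariate case (Kleiber and Stoyanov, 2013). Carron (2011) and Carron and Neyrinck (2012) study the consequences for log-normal fields, and Filipović and Larsson (2016, footnote 2) raise the corresponding question for geometric Brownian motion. The usual routes to uniqueness require determinate marginals (Petersen, 1982) or Carleman-type growth conditions (see Infusino, 2014). Both fail here.

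We nevertheless obtain uniqueness. Suppose the spectral density of log-variance vanishes at the origin, as it does in the rough fSV model. Then a stationary process with the raw moments of the model cannot have a larger expected log-variance, and it has the same one only if it has the same law. One additional scalar condition thus removes the entire indeterminacy. If the zero has order greater than one, even that condition is redundant. To our knowledge, these are the first results of this kind for ergodic log-normal processes.

We also show that the threshold is exact in the fSV family. For $H\geq 1/2$, there are stationary and ergodic processes that match all raw moments and the mean of log-variance, but have a different distribution of daily integrated variance.

Section 2 describes the model and its moments. Section 3 contains the results, and Section 4 concludes. Proofs appear in the appendix.

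## 2 The setting

Spot variance is given by

$$\sigma_t^2=\xi\exp\big(Y_t-\tfrac12\kappa(0)\big),\qquad t\in\mathbb R, \tag{1}$$

where $\xi>0$ and $Y$ is a centered stationary Gaussian process with covariance function $\kappa(u)=\int e^{\mathrm iu\omega}f(\omega)\,d\omega$. Throughout, the spectral density satisfies

$$f(\omega)\le C|\omega|^{-1-2\alpha},\qquad \omega\neq0, \tag{2}$$

for some $\alpha\in(0,1/2)$. This allows arbitrarily rough Hölder continuous paths, and we work with a continuous version of $Y$.

### 2.1 Moment structure of integrated variance

For a bounded interval $I$, write $IV(I)=\int_I\sigma_s^2\,ds$. Daily integrated variance is $IV_t=IV([t-1,t])$. Gaussianity gives

$$\mathbb E\big[\sigma^2_{t_1}\cdots\sigma^2_{t_r}\big]=\xi^r\exp\Big(\sum_{k<l}\kappa(t_k-t_l)\Big), \tag{3}$$

and integrating (3) over $I_1\times\dots\times I_r$ yields $\mathbb E[IV(I_1)\cdots IV(I_r)]$.

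**Definition 1.** A *replica* of the model is a nonnegative process $\tilde\sigma^2$ with continuous paths that satisfies (3) for all $r\in\mathbb N$ and all $t_1,\dots,t_r\in\mathbb R$, with repetitions allowed.

Equivalently, its integrated variances over all bounded intervals have the joint raw moments of the model. One direction is Tonelli's theorem. For the other, shrink the intervals: the products of averages converge almost surely and are bounded in $L^2$.

We call a replica stationary if its law is invariant under all real time shifts. It need not be ergodic, and it may hit zero. Hence $\mathbb E[\log\tilde\sigma_0^2]$ takes values in $[-\infty,\infty)$.

### 2.2 The fractional SV model

In the fSV model, $Y$ is the stationary solution of $dY_t=-\lambda Y_t\,dt+\nu\,dB^H_t$, where $\lambda,\nu>0$ and $B^H$ is a fractional Brownian motion with $H\in(0,1)$. Its spectral density is (see Cheridito, Kawaguchi, and Maejima, 2003)

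$$f(\omega)=\frac{\nu^2\,\Gamma(2H+1)\sin(\pi H)}{2\pi}\,\frac{|\omega|^{1-2H}}{\lambda^2+\omega^2}. \tag{4}$$

Thus (2) holds with $\alpha=\min(H,1/4)$. Note that $H$ controls both ends of the spectrum: the paths are rough exactly when $f$ vanishes at the origin.

## 3 Moment determinacy

### 3.1 Assumptions and examples

Each theorem below invokes one of the following conditions.

**Assumption 1.** $f(\omega)\to0$ as $\omega\to0$.

**Assumption 2.** $f(\omega)=O(|\omega|^a)$ as $\omega\to0$, for some $a>1$.

**Assumption 3.** $f(\omega)\geq c(1+\omega^2)^{-s}$ for all $\omega\neq0$, for some $c>0$ and $s\in\mathbb N$.

**Example 3.1 (fSV model).** By (4), Assumption 1 holds for $H<1/2$ and Assumption 3 holds for $H\geq1/2$.

**Example 3.2 (Gamma-BSS model).** The Brownian semistationary process with kernel $x^\beta e^{-\lambda x}$, $\beta>-1/2$, has spectral density proportional to $(\lambda^2+\omega^2)^{-\beta-1}$. It satisfies Assumption 3 however rough its paths are.

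**Example 3.3 (Detrended fSV model).** Take $Y$ from the fSV model and replace it with $Y_t-\epsilon\int_0^\infty e^{-\epsilon u}Y_{t-u}\,du$, where $\epsilon>0$. This multiplies (4) by $\omega^2/(\epsilon^2+\omega^2)$, so Assumption 2 holds with $a=3-2H$ for every $H\in(0,1)$. The roughness is unchanged, and the covariance function converges uniformly to the original one as $\epsilon\to0$.

### 3.2 Uniqueness

Our main result is an extremal characterization of the model.

**Theorem 3.4.** *Suppose Assumption 1 holds. Then every stationary replica satisfies*

$$\mathbb E[\log\tilde\sigma_0^2]\le\log\xi-\tfrac12\kappa(0). \tag{5}$$

*Equality holds if and only if the processes $\tilde\sigma^2$ and $\sigma^2$ have the same law.*

The proof rests on two observations. First, over a short interval, a power of the geometric mean of variance has a very accurate polynomial majorant. Multiplying such majorants lets raw moments control exponential moments of $\int_0^T\log\tilde\sigma_t^2\,dt$. It also supplies the denominators needed to treat ratios of neighboring integrated variances as polynomials. Second, Assumption 1 gives $\operatorname{var}(\int_0^TY_t\,dt)=o(T)$. The exponential weight therefore costs nothing per unit of time, and stationarity turns a bound over a long window into a statement about the local law.

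A stronger zero at the origin forces equality in (5).

**Theorem 3.5.** *Suppose Assumption 2 holds. Then every stationary replica has the same law as $\sigma^2$.*

Under Assumption 2, the process is thus determined by its raw moments among stationary processes, although none of its nondegenerate finite-dimensional distributions is determined by its own moments. By Example 3.3, such models lie arbitrarily close to every fSV model.

### 3.3 Non-uniqueness

The next theorem shows that the zero at the origin cannot be dispensed with. We write $\widetilde{IV}_t$ for the daily integrated variance of $\tilde\sigma^2$.

**Theorem 3.6.** *Suppose Assumption 3 holds. For every $(x,y)$ in a neighborhood of the origin, there is a strictly positive stationary replica, ergodic under the daily shift, such that*

$$\mathbb E[\log\tilde\sigma_0^2]=\mathbb E[\log\sigma_0^2]+x,\qquad \mathbb E[\log\widetilde{IV}_1]=\mathbb E[\log IV_1]+y.$$

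Taking $x>0$ violates (5). Taking $x=0$ and $y\neq0$ gives equality in (5) with a different law. Together with Theorem 3.4 and Example 3.1, this proves the following.

**Corollary 3.7.** *The raw moments of integrated variance over all intervals, together with the mean of log spot variance, determine the fSV model among stationary, nonnegative, continuous processes if and only if $H<1/2$.*

Example 3.2 shows that the cause is the antipersistence of the rough fSV model at low frequencies. Local roughness alone is not enough.

Finally, the moments in Theorem 3.4 cannot be replaced by those of a stationary daily series.

**Proposition 3.8.** *Consider the fSV model with $H<1/2$. There is a positive continuous process $\tilde\sigma^2$, stationary and ergodic under the daily shift, such that:*

1. *$(\widetilde{IV}_t)_{t\in\mathbb Z}$ has all the joint raw moments of $(IV_t)_{t\in\mathbb Z}$;*
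2. *the daily integrals of $\log\tilde\sigma^2$ and $\log\sigma^2$ have the same joint law;*
3. *$\mathbb E[\log\widetilde{IV}_1]\neq\mathbb E[\log IV_1]$.*

**Remark.** The closest earlier work is Carron and Neyrinck (2012) and Kleiber and Stoyanov (2013). Their counterexamples concern finitely many log-normal variables. Theorem 3.5 shows that such indeterminacy can disappear for a stationary process in continuous time. Our use of linear statistics with small variance is in the spirit of the rigidity theory for point processes of Ghosh and Peres (2017). Theorem 3.6 and Proposition 3.8 serve to delimit the uniqueness results, and they build on Stieltjes's function with vanishing moments.

## 4 Conclusion

Whether moment conditions characterize a stationary log-normal SV model depends on the lowest frequencies of log-variance. In the fSV family, the raw moments and one logarithmic moment suffice precisely in the rough case. After an arbitrarily mild detrending, the raw moments suffice on their own for every Hurst index.

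These are population results involving all orders and horizons, and they make no claim about the power of a test in finite samples. One case is left open: we do not know whether the inequality in (5) can be strict for the rough fSV model itself.

## Appendix A: Proofs

We remove the constant in (1) by setting

$$Z=e^Y,\qquad \tilde Z=\xi^{-1}e^{\kappa(0)/2}\tilde\sigma^2,\qquad U=\log\tilde Z.$$

Then (5) reads $\mathbb E[U_0]\le0$. Positive constants $c$ and $C$ may change from line to line.

A *polynomial functional* of a path $z$ is a finite linear combination of products of integrals $\int_Iz(t)^k\,dt$, with $I$ bounded and $k\geq0$ an integer. By Tonelli's theorem, a replica satisfies $\mathbb E[R(\tilde Z)]=\mathbb E[R(Z)]$ for every such $R$.

We use Gaussian concentration in the following form (e.g., Ledoux, 2001). Let $F$ be a $\sqrt v$-Lipschitz function of a standard Gaussian vector, or the supremum of a continuous centered Gaussian family on a compact set with variances at most $v$. Then

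$$\mathbb E[e^{qF}]\le\exp\big(q\,\mathbb E[F]+q^2v/2\big),\qquad q\geq0. \tag{6}$$

### A.1 Auxiliary results

**Lemma A.1.** *Let $I_1,\dots,I_n$ be compact intervals with disjoint interiors and lengths $h_k$. Let $\Delta_k$ be the increment and $o_k$ the oscillation of $Y$ over $I_k$. The following hold with constants that do not depend on the intervals or on $n$.*

1. *$\operatorname{var}(\sum_kx_k\Delta_k)\le C\sum_kx_k^2h_k^{2\alpha}$ for all real $x_k$.*
2. *$\mathbb E[\exp(q\sum_ko_k/h_k^\alpha)]\le\exp(Cn(q+q^2))$ for all $q\geq0$.*
3. *Fix $m,p\in\mathbb N$ and $C_0>0$, and set $\rho_k=1+C_0o_k^me^{C_0o_k}$. If all $h_k\le1$, then $\mathbb E[\prod_k\rho_k^p]\le\exp(C\sum_kh_k^{m\alpha})$.*

**Proof.** By (2) and the spectral representation, it suffices to prove part 1 for a fractional Brownian motion of index $\alpha$. Fill the gaps so that the intervals partition one interval. Since $\alpha<1/2$, distinct increments are negatively correlated, while each has nonnegative covariance with the total increment. Their covariance matrix is therefore diagonally dominant, and its quadratic form is at most $2\sum_kx_k^2h_k^{2\alpha}$.

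For part 2, note that $\sum_ko_k/h_k^\alpha$ is the supremum of $\sum_kh_k^{-\alpha}(Y_{v_k}-Y_{u_k})$ over $u_k,v_k\in I_k$. By part 1, these variables have variance at most $Cn$. The Sudakov–Fernique comparison with fractional Brownian motion gives $\mathbb E[o_k]\le Ch_k^\alpha$. Now apply (6).

For part 3, use $u^m\le m!\,e^u$ and $h_k\le1$ to get

$$\rho_k^p\le1+Ch_k^{m\alpha}\exp(Co_k/h_k^\alpha).$$

Expand the product over subsets of $\{1,\dots,n\}$ and apply part 2 to each subset. The expectation is at most $\prod_k(1+Ch_k^{m\alpha})$. ∎

The next lemma provides the polynomial majorant of the geometric mean.

**Lemma A.2.** *Let $m\geq2$ be even and $d=m^2$. For a continuous path $z\geq0$ on a compact interval $I$, put*

$$A=\frac1{|I|}\int_Iz,\qquad G=\exp\Big(\frac1{|I|}\int_I\log z\Big).$$

*There is a polynomial functional $\pi_I$ with the following properties, where $C$ depends only on $m$.*

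1. *$\pi_I$ is $A^m$ times a polynomial functional.*
2. *$G^d\le\pi_I(z)\le C\sup_Iz^d$, and $\pi_I(z)\to z(t)^d$ as $I$ shrinks to $t$.*
3. *If $z>0$ and $\log z$ has oscillation $o$ on $I$, then $\pi_I(z)\le G^d(1+Co^me^{Co})$.*

**Proof.** Define the Taylor polynomials

$$\mathcal L(x)=\sum_{k=1}^{m-1}\frac{(-1)^{k-1}}k(x-1)^k,\qquad \mathcal E(u)=\sum_{k=0}^m\frac{u^k}{k!}.$$

For $A>0$, set

$$\ell=\frac1{|I|}\int_I\mathcal L(z/A),\qquad \pi_I(z)=A^d\,\mathcal E(d\ell).$$

The functional $A^{m-1}\ell$ is polynomial and $d-m(m-1)=m$, which gives part 1. Moreover, $\pi_I$ is a fixed polynomial in the averages of $z,\dots,z^{m-1}$. It is homogeneous of degree $d$ in $z$, vanishes when $A=0$, and equals $z^d$ on constant paths. This gives the upper bound and the limit in part 2.

Because $m$ is even, Taylor's theorem yields $\log x\le\mathcal L(x)$ for $x\geq0$ and $\mathcal E(u)\geq\min(1,e^u)$ for all real $u$. Put $y=\log(G/A)$. Then $y\le\ell$, and $y\le0$ by Jensen's inequality. Hence $\mathcal E(d\ell)\geq e^{dy}$, which is the lower bound in part 2.

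For part 3, we have $\pi_I/G^d=e^{-dy}\mathcal E(d\ell)$ and $|\log(z/A)|\le o$. If $o\le1$, both $\ell-y$ and $|\mathcal E(d\ell)-e^{d\ell}|$ are at most $Co^m$, so the ratio is at most $1+Co^m$. If $o>1$, the ratio is at most $Ce^{Co}$. ∎

### A.2 Proof of Theorem 3.4

If $\mathbb E[U_0]=-\infty$, there is nothing to prove. We therefore assume that $U_0$ is integrable. Then $\tilde Z$ is almost surely positive at any fixed time.

Fix an even $m$ with $m\alpha\geq2$, and let $d=m^2$. Fix $L\in\mathbb N$, times $0\le s_1<\dots<s_p<L$, and real numbers $a_1,\dots,a_p$ with sum zero. Constants may depend on these choices, but not on the parameters $N,J\in\mathbb N$, $\tau\in(0,1/4]$ and $\vartheta\in\mathbb R$ used below.

*Step 1: a polynomial majorant for a local statistic.* Divide $[0,JL]$ into cells $I_k=[k/N,(k+1)/N]$. Let $A_k$ be the average of the path over $I_k$, and set $r_k=A_{k+1}/A_k$. Since the $a_l$ sum to zero,

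$$W:=\sum_{l=1}^pa_l\log A_{\lfloor Ns_l\rfloor}=\sum_{k=0}^{LN-2}c_k\log r_k,\qquad |c_k|\le\sum_l|a_l|.$$

Let $T_k$ be the Taylor polynomial of degree $m-1$ of $r\mapsto r^{\mathrm ic_k}$ at $r=1$. Then

$$|T_k(r)-r^{\mathrm ic_k}|\le C_1(r-1)^m,\qquad r>0.$$

For $|r-1|\le1/2$, this is Taylor's theorem. Elsewhere it follows from $|r^{\mathrm ic_k}|=1$ and the degree of $T_k$. With products over $0\le k\le LN-2$, we deduce that

$$\Big|\prod_kT_k(r_k)-e^{\mathrm iW}\Big|\le D:=\prod_k\big(1+C_1(r_k-1)^m\big)-1.$$

Put $\varphi(x)=1+\tau\cos(x-\vartheta)$ and

$$\Phi=1+\tau\operatorname{Re}\Big(e^{-\mathrm i\vartheta}\prod_kT_k(r_k)\Big)+\tau D.$$

Since $2\tau\le\varphi$,

$$\varphi(W)\le\Phi\le\varphi(W)(1+D). \tag{7}$$

Let $W_j$ and $\Phi_j$ denote $W$ and $\Phi$ shifted in time by $jL$, and define

$$R=\prod_{k=0}^{JLN-1}\pi_{I_k}\ \prod_{j=0}^{J-1}\Phi_j.$$

The second product is a polynomial of degree at most $m$ in each $r_k$. By part 1 of Lemma A.2, the first product clears its denominators. Hence $R$ is a polynomial functional.

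*Step 2: a lower bound under the replica.* Jensen's inequality, part 2 of Lemma A.2, (7) and stationarity give

$$\log\mathbb E[R(\tilde Z)]\geq dNJL\,\mathbb E[U_0]+J\,\mathbb E\big[\log\varphi(W(\tilde Z))\big]. \tag{8}$$

*Step 3: an upper bound under the model.* Set $W_j^*=\sum_la_lY_{jL+s_l}$, and let $S$ index the at most $pJ$ cells that appear in the first expression for $W_0,\dots,W_{J-1}$. For the path $Z$,

$$|\log A_k-Y_t|\le o_k\quad(t\in I_k),\qquad |\log r_k|\le o_k+o_{k+1}.$$

If $C_0$ in the definition of $\rho_k$ is large enough, then $1+C_1(r_k-1)^m\le\rho_k\rho_{k+1}$. Part 3 of Lemma A.2 and (7) now yield

$$R(Z)\le\exp\Big(dN\int_0^{JL}Y_t\,dt\Big)\cdot\prod_j\varphi(W_j^*)\cdot\exp\Big(C\sum_{k\in S}o_k\Big)\cdot\prod_k\rho_k^3.$$

We apply Hölder's inequality and bound the logarithm of the $L^4$ norm of each factor.

For the first factor, it equals $2d^2N^2\operatorname{var}(\int_0^{JL}Y_t\,dt)$. This is $o(J)$ for fixed $N$, because Assumption 1 implies

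$$\frac1T\operatorname{var}\Big(\int_0^TY_t\,dt\Big)=\int\frac{4\sin^2(T\omega/2)}{T\omega^2}f(\omega)\,d\omega\longrightarrow0.$$

For the second factor, $W_j^*$ is a fixed linear combination of increments inside $[jL,(j+1)L]$. By part 1 of Lemma A.1, the covariance matrix of $(W_j^*)_j$ has operator norm at most $C$. The sum $\sum_j\log\varphi(W_j^*)$ is a $2\tau\sqrt J$-Lipschitz function of this vector. Hence (6) gives the bound $J\,\mathbb E[\log\varphi(W_0^*)]+C\tau^2J$.

For the third factor, part 2 of Lemma A.1 with $q=CN^{-\alpha}$ gives $CJN^{-\alpha}$. For the fourth, part 3 gives $CJN^{1-m\alpha}\le CJN^{-\alpha}$.

*Step 4: comparison.* We have $\mathbb E[R(\tilde Z)]=\mathbb E[R(Z)]$. Combine (8) with Step 3, divide by $J$, and let $J\to\infty$:

$$dNL\,\mathbb E[U_0]+\mathbb E\big[\log\varphi(W(\tilde Z))\big]\le\mathbb E\big[\log\varphi(W_0^*)\big]+C(\tau^2+N^{-\alpha}). \tag{9}$$

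All terms except the first are bounded in $N$. Hence $\mathbb E[U_0]\le0$, which is (5).

Now suppose $\mathbb E[U_0]=0$. As $N\to\infty$, path continuity gives $W(\tilde Z)\to\sum_la_lU_{s_l}$ almost surely. Pass to the limit in (9) by bounded convergence, divide by $\tau$, and let $\tau\to0$. We obtain

$$\mathbb E\Big[\cos\Big(\sum_la_lU_{s_l}-\vartheta\Big)\Big]\le\mathbb E\Big[\cos\Big(\sum_la_lY_{s_l}-\vartheta\Big)\Big].$$

Replacing $\vartheta$ with $\vartheta+\pi$ shows that this is an equality. The characteristic functions thus agree for all coefficients with sum zero. By stationarity, $(\tilde Z_t/\tilde Z_0)_{t\in\mathbb R}$ and $(Z_t/Z_0)_{t\in\mathbb R}$ have the same finite-dimensional distributions.

It remains to recover the level. For every $n$, the processes

$$\tilde Z_t\Big/\frac1n\sum_{k=1}^n\tilde Z_k\qquad\text{and}\qquad Z_t\Big/\frac1n\sum_{k=1}^nZ_k$$

have the same finite-dimensional distributions. Both denominators converge in $L^2$ to $\mathbb E[Z_0]$, by (3) and because $\kappa(u)\to0$. Hence $\tilde Z$ and $Z$ have the same law. The converse implication is immediate. ∎

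### A.3 Proof of Theorem 3.5

By Theorem 3.4, it suffices to show that $\mathbb E[U_0]\geq0$. We may assume $1<a<2$. Choose $\epsilon>0$ with $3\epsilon<a-1$, then an even $m$ with $m\alpha\epsilon>1$, and let $d=m^2$.

*Step 1: polynomials that are bounded in $L^2$.* Take consecutive intervals $I_1,\dots,I_{2n}$ with lengths $h_k=h_{2n+1-k}=k^{-\epsilon}$ for $k\le n$. Put

$$\Pi_n=\prod_{k=1}^{2n}\pi_{I_k},\qquad N_n=\sum_{k=1}^{2n}h_k^{-1}\mathbf 1_{I_k}.$$

Let $[u_k,v_k]=I_k\cup\dots\cup I_{2n+1-k}$ and $c_k=k^\epsilon-(k-1)^\epsilon\le Ck^{\epsilon-1}$. Then, almost everywhere,

$$N_n=\sum_{k=1}^nc_k\mathbf 1_{[u_k,v_k]}. \tag{10}$$

By (2) and Assumption 2,

$$\frac{f(\omega)}{\omega^2}\le C\min(|\omega|^{a-2},\omega^{-2})\le C\int_0^1\frac{x^{a-1}}{x^2+\omega^2}\,dx.$$

The Fourier transform of the last integral is $\pi\int_0^1e^{-x|t|}x^{a-2}dx\le C(1+|t|)^{1-a}$. Also, $u_l-u_k\geq(l-k)l^{-\epsilon}$ for $k\le l$. Using (10) and the symmetry of the intervals,

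$$\begin{aligned}
\operatorname{var}\Big(\int N_nY\,dt\Big)&\le4\int\Big|\sum_kc_ke^{\mathrm i\omega u_k}\Big|^2\frac{f(\omega)}{\omega^2}\,d\omega\\
&\le C\sum_{l\geq1}l^{2\epsilon-1}\sum_{k\le l}k^{\epsilon-1}(1+l-k)^{1-a}\le C\sum_{l\geq1}l^{3\epsilon-a}<\infty.
\end{aligned}$$

Lemma A.2 places $\Pi_n(Z)$ between $\exp(d\int N_nY\,dt)$ and $\exp(d\int N_nY\,dt)\prod_k\rho_k$. The sums $\sum_kh_k^{m\alpha}$ are bounded in $n$. Jensen's inequality, the Cauchy–Schwarz inequality and part 3 of Lemma A.1 therefore give

$$\mathbb E[\Pi_n(Z)]\geq1,\qquad \sup_n\mathbb E[\Pi_n(\tilde Z)^2]=\sup_n\mathbb E[\Pi_n(Z)^2]<\infty. \tag{11}$$

*Step 2: conditioning on invariant events.* Let $\mathcal I$ be the invariant $\sigma$-algebra of $\tilde Z$. The time average of the shifts of a polynomial functional has the same mean and variance under the replica as under the model. This variance tends to zero, since a Gaussian process with a spectral density is ergodic. By the mean ergodic theorem,

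$$\mathbb E[\Pi_n(\tilde Z)\mid\mathcal I]=\mathbb E[\Pi_n(Z)]\geq1. \tag{12}$$

*Step 3: the mean of log-variance.* For $K>0$ and $\eta\in(0,1)$, define the stationary process

$$\psi_t=\max\Big(-K,\ \sup_{I\ni t,\ |I|\le\eta}\log\pi_I(\tilde Z)\Big).$$

The even moments of the increments of $\tilde Z$ equal those of $Z$, so Kolmogorov's criterion gives $\mathbb E[\sup_{|t|\le1}\tilde Z_t]<\infty$. By part 2 of Lemma A.2, $\psi_0$ is integrable and decreases to $dU_0$ as $\eta\to0$ and then $K\to\infty$. By monotone convergence, it suffices to prove that $\mathbb E[\psi_0]\geq0$.

By the definition of $\psi$,

$$\log\Pi_n(\tilde Z)\le\int N_n\psi\,dt+\sum_{k:\,h_k>\eta}\big(K+\log^+\pi_{I_k}(\tilde Z)\big).$$

The last sum has a bounded number of terms and is bounded in $L^1$. Since $\int N_n\,dt=2n$, (10) expresses $(2n)^{-1}\int N_n\psi\,dt$ as a convex combination of interval averages of $\psi$. For any $M$, intervals of length at most $M$ carry total weight at most $Mn^\epsilon/(2n)\to0$. The mean ergodic theorem thus gives

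$$\frac1{2n}\int N_n\psi\,dt\longrightarrow\mathbb E[\psi_0\mid\mathcal I]\quad\text{in }L^1.$$

On the event $B=\{\mathbb E[\psi_0\mid\mathcal I]<0\}$, it follows that $\Pi_n(\tilde Z)\to0$ in probability. By (11), $\mathbb E[\Pi_n(\tilde Z)\mathbf 1_B]\to0$. By (12), this expectation is at least $\mathbb P(B)$. Hence $\mathbb P(B)=0$ and $\mathbb E[\psi_0]\geq0$. ∎

### A.4 Proof of Theorem 3.6

We use Stieltjes's function $w(z)=e^{-z^{1/4}}\sin(z^{1/4})$. For integers $k\geq0$ and for $u>0$,

$$\int_0^\infty z^kw(z)\,dz=0,\qquad \int_0^\infty\frac{w(z)}{z+u}\,dz=\pi e^{-\sqrt2u^{1/4}}. \tag{13}$$

The first integral equals $4(4k+3)!\operatorname{Im}(1-\mathrm i)^{-4k-4}$. The second is Cauchy's formula for $e^{-\sqrt2u^{1/4}}$ on the plane cut along the negative axis. Integrating it in $u$ gives

$$\Psi(\beta):=\int_0^\infty w(z)\log(1+\beta z)\,dz=-\pi\int_{1/\beta}^\infty e^{-\sqrt2u^{1/4}}du<0,\qquad\beta>0.$$

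In particular, $|\Psi(\beta)|\le C\beta^2$ on $[0,1]$, with $\Psi(0)=0$.

*Step 1: independent local components.* Let $V$ be the centered continuous Gaussian process on $[0,1]$ whose Cameron–Martin space is $H_0^s(0,1)$, with norm $\|g\|^2=K\int(g^{(s)})^2$. Extend $V$ by zero, and let $V_j$, $j\in\mathbb Z$, be independent copies. Fix an irrational $P>2$.

For a finite sum $g=\sum_jg_j(\cdot-jP)$ with $g_j\in H_0^s(0,1)$, Assumption 3 and Poincaré's inequality give $\int|\hat g|^2/f\le CK^{-1}\sum_j\|g_j\|^2$. For large $K$, Fourier inversion and the Cauchy–Schwarz inequality then yield

$$\Big(\sum_lx_lg(t_l)\Big)^2\le\operatorname{var}\Big(\sum_lx_lY_{t_l}\Big)\sum_j\|g_j\|^2.$$

Taking the supremum over $\sum_j\|g_j\|^2\le1$ shows that the covariance of $Y$ dominates that of $\sum_jV_j(\cdot-jP)$. Hence, in law,

$$Y=Y'+\sum_jV_j(\cdot-jP), \tag{14}$$

where $Y'$ is centered Gaussian and independent of the $V_j$. Its increments have variance no larger than those of $Y$, so it has a continuous version. Its covariance equals that of $Y$ at lags above one, so it is stationary and mixing under the shift by $P$.

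*Step 2: modifying one component.* Put $M=16s$. For $\delta\in(0,1]$ and $z\geq0$, define

$$\phi_\delta(t)=\big(4(t/\delta)(1-t/\delta)\big)_+^M,\qquad g_z=\log(1+z\phi_\delta).$$

In this step, constants may depend on $\delta$. For $1\le k\le2s$, we have $|\phi_\delta^{(k)}|\le C\phi_\delta^{1-k/M}$, and so $|z\phi_\delta^{(k)}|/(1+z\phi_\delta)\le Cz^{k/M}$. The chain rule gives $|g_z^{(k)}|\le Cz^{k/M}$. Consequently,

$$\|g_z\|^2+\sup|g_z^{(2s)}|\le Cz^{1/8}. \tag{15}$$

Let $\gamma$ be the law of $V$ and $\mathcal B=\{v:\sup|v|\le1\}$, so that $\gamma(\mathcal B)>0$. Define a signed measure $\mu_\delta$ by

$$\int F\,d\mu_\delta=\int_0^\infty w(z)\,\mathbb E\big[\mathbf 1_{\mathcal B}(V)F(V+g_z)\big]\,dz.$$

By the Cameron–Martin formula and integration by parts,

$$\frac{d\mu_\delta}{d\gamma}(v)=\int_0^\infty w(z)\mathbf 1_{\mathcal B}(v-g_z)\exp\Big((-1)^sK\int_0^1g_z^{(2s)}(v-g_z)\,dt+\tfrac12\|g_z\|^2\Big)dz.$$

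By (15), this density is bounded by $\int_0^\infty\exp(-z^{1/4}+Cz^{1/8})\,dz<\infty$.

If $F(v)=\prod_le^{v(t_l)}$, including the empty product, then $F(V+g_z)=F(V)\prod_l(1+z\phi_\delta(t_l))$ is a polynomial in $z$. Thus $\int F\,d\mu_\delta=0$ by (13). For small $|q_1|$ and $|q_2|$,

$$\tilde\gamma=\gamma+q_1\mu_1+q_2\mu_\delta$$

is therefore a probability measure under which $e^v$ has the same mixed moments as under $\gamma$.

*Step 3: the replica.* In (14), replace the $V_j$ with independent draws $\tilde V_j$ from $\tilde\gamma$. Exponentiate, and shift time by an independent variable that is uniform on $[-1,P-1]$. The resulting process $\tilde Z$ is positive, continuous and stationary. Given the shift, its mixed moments factor over the independent components, so it is a replica.

The process is a factor of a suspension flow with constant roof $P$ over a mixing base. The eigenfrequencies of this flow are the multiples of $2\pi/P$. Since $P$ is irrational, the daily shift is ergodic.

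*Step 4: the two logarithmic moments.* The mean of $\log\tilde Z_0$ equals $b_0(q_1+\delta q_2)$, where

$$b_0=\frac{\gamma(\mathcal B)}P\int_0^1\Psi(\phi_1(t))\,dt<0.$$

A unit interval meets at most one component. The mean of log integrated variance therefore changes by $q_1b_1+q_2b_\delta$, where

$$b_\delta=\frac1P\int_{-1}^1\mathbb E\big[\mathbf 1_{\mathcal B}(V)\Psi(\beta_{\delta,u})\big]du,\qquad \beta_{\delta,u}=\frac{\int_u^{u+1}e^{Y'+V}\phi_\delta\,dt}{\int_u^{u+1}e^{Y'+V}dt}.$$

We have $b_1<0$. On $[u,u+1]$, the process $Y'+V$ has the law of $Y$, and $\beta_{\delta,u}\le\min(1,\delta e^o)$, where $o$ is its oscillation there. Thus $|b_\delta|\le C\delta^2$, with $C$ independent of $\delta$.

The linear map from $(q_1,q_2)$ to $(x,y)$ has determinant $b_0(b_\delta-\delta b_1)$, which is nonzero for small $\delta$. Fixing such a $\delta$ completes the proof. ∎

### A.5 Proof of Proposition 3.8

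Take a nonzero $b\in C_c^\infty(0,1)$ with $\int b=0$. By (4), $1/f(\omega)\le C(\omega^{-2}+\omega^2)$. Both the derivative and a primitive of $b$ are supported in $(0,1)$. Hence every finite sum $g=\sum_jx_jb(\cdot-j)$ satisfies $\int|\hat g|^2/f\le C\sum_jx_j^2$. After scaling $b$ down, the argument for (14) gives

$$Y=Y'+\sum_j\zeta_jb(\cdot-j).$$

Here the $\zeta_j$ are independent standard normal variables, independent of $Y'$, and $Y'$ is continuous and mixing under the daily shift.

Given $Y'$, the integral of $Z$ over $[j,j+1]$ is $\Theta_j(\zeta_j)$, where

$$\Theta_j(\zeta)=\int_0^1e^{Y'_{j+t}+\zeta b(t)}\,dt.$$

This function is convex, and $|\Theta_j'|\le C\Theta_j$. The event $E_j=\{\sup_{[j,j+1]}|Y'|\le1\}$ has positive probability. On it, $\Theta_j(0)<3$ and $\Theta_j(\zeta)\geq ce^{c\zeta}$ for $\zeta\geq0$. Thus $\Theta_j$ maps $D_j=\{\zeta>0:\Theta_j(\zeta)>3\}$ increasingly onto $(3,\infty)$. On $D_j$, the standard normal density is at least $c\exp(-C\log^2\Theta_j)$.

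On $E_j$, add the function

$$q\,\mathbf 1_{D_j}(\zeta)\,w\big(\Theta_j(\zeta)-3\big)\,\Theta_j'(\zeta)$$

to the conditional density of $\zeta_j$, keeping the $\zeta_j$ conditionally independent given $Y'$. For a small nonrandom $q>0$, the preceding bounds and (13) show that the result is a probability density.

By (13), every conditional moment of $\Theta_j(\zeta_j)$ is preserved, which proves part 1. Part 2 holds because $\int b=0$. The mean of log integrated variance changes by $q\,\mathbb P(E_0)\Psi(1/3)\neq0$, which proves part 3. Finally, the new process is a shift-equivariant function of $Y'$ and an independent sequence of i.i.d. uniform variables. It is therefore stationary and ergodic under the daily shift. ∎

## References

Andersen, T. G., and B. E. Sørensen, 1996, "GMM estimation of a stochastic volatility model: A Monte Carlo study," *Journal of Business and Economic Statistics*, 14, 328–352.

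Bolko, A. E., K. Christensen, M. S. Pakkanen, and B. Veliyev, 2023, "A GMM approach to estimate the roughness of stochastic volatility," *Journal of Econometrics*, 235, 745–778; arXiv:2010.04610.

Bollerslev, T., and H. Zhou, 2002, "Estimating stochastic volatility diffusion using conditional moments of integrated volatility," *Journal of Econometrics*, 109, 33–65.

Carron, J., 2011, "On the incompleteness of the moment and correlation function hierarchy as probes of the lognormal field," *Astrophysical Journal*, 738, 86.

Carron, J., and M. C. Neyrinck, 2012, "On the inadequacy of N-point correlation functions to describe nonlinear cosmological fields: Explicit examples and connection to simulations," *Astrophysical Journal*, 750, 28.

Cheridito, P., H. Kawaguchi, and M. Maejima, 2003, "Fractional Ornstein–Uhlenbeck processes," *Electronic Journal of Probability*, 8(3), 1–14.

Comte, F., and E. Renault, 1998, "Long memory in continuous-time stochastic volatility models," *Mathematical Finance*, 8, 291–323.

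Filipović, D., and M. Larsson, 2016, "Polynomial diffusions and applications in finance," *Finance and Stochastics*, 20, 931–972; arXiv:1404.0989.

Gatheral, J., T. Jaisson, and M. Rosenbaum, 2018, "Volatility is rough," *Quantitative Finance*, 18, 933–949.

Ghosh, S., and Y. Peres, 2017, "Rigidity and tolerance in point processes: Gaussian zeros and Ginibre eigenvalues," *Duke Mathematical Journal*, 166, 1789–1858.

Heyde, C. C., 1963, "On a property of the lognormal distribution," *Journal of the Royal Statistical Society, Series B*, 25, 392–393.

Infusino, M., 2014, "Quasi-analyticity and determinacy of the full moment problem from finite to infinite dimensions," arXiv:1405.3573.

Kleiber, C., and J. Stoyanov, 2013, "Multivariate distributions and the moment problem," *Journal of Multivariate Analysis*, 113, 7–18.

Ledoux, M., 2001, *The Concentration of Measure Phenomenon*, American Mathematical Society.

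Melino, A., and S. M. Turnbull, 1990, "Pricing foreign currency options with stochastic volatility," *Journal of Econometrics*, 45, 239–265.

Petersen, L. C., 1982, "On the relation between the multidimensional moment problem and the one-dimensional moment problem," *Mathematica Scandinavica*, 51, 361–366.

Stieltjes, T. J., 1894, "Recherches sur les fractions continues," *Annales de la Faculté des Sciences de Toulouse*, 8, J1–J122.
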